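# Threshold Group Testing with Unknown Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a pool says Yes if it holds at least $u$ positive elements and No if it holds at most $l$. An adversary answers in all other cases. Suppose that $p\ge u+g$ of $n$ elements are positive, where $g=u-l-1$ is the gap. Damaschke showed that a seeker who knows the thresholds can get by with $g$ false positives and $g$ false negatives. We determine what is possible if the thresholds are unknown. A deterministic seeker can bound both kinds of error by $\lfloor\varphi(g-1)\rfloor+2$, where $\varphi=1.618\ldots$ is the golden ratio, and the factor $\varphi$ is optimal. The optimal factor drops to $3/2$ if the gap is known. It drops to $4/3$, whether or not the gap is known, if the seeker may randomize and errors are counted in expectation. The deterministic results follow from an exact characterization of all achievable pairs of error bounds. The factors $\varphi$ and $4/3$ are attained with $(2p)^{O(u)}\log n$ tests, without prior bounds on $l$, $u$ or $p$.

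## 1 Introduction

In group testing, a set $V$ of $n$ elements contains an unknown set $P$ of $p$ positives. A seeker tries to find $P$ by testing subsets of $V$, called pools. In the threshold model of Damaschke [8] there are integers $0\le l<u$ such that a pool $S$ says No if $|S\cap P|\le l$ and Yes if $|S\cap P|\ge u$. The remaining answers are up to an adversary. The number $g=u-l-1$ is the gap. If the seeker outputs $X$, then the elements of $X\setminus P$ are false positives and those of $P\setminus X$ are false negatives. The first theorem of [8] says that, for $p\ge u+g$, the seeker can keep both numbers at most $g$.

Later work has concentrated on the number of tests and the decoding time. For the adversarial gap we refer to [1,3,5,6], for random answers within the gap to [4], and for sharp bounds without a gap to [7]. In [15] the seeker may choose the threshold of each test.

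As far as we know, all algorithms for the adversarial gap take both thresholds as input. For a seeker who is unsure of them, a parenthetical remark in [8] recommends safe estimates $l'\le l$ and $u'\ge u$. The error bound then becomes $u'-l'-1$. It reflects the seeker's ignorance rather than the quality of the tests, and it can be large even if the true gap is zero. This raises our question: *How close can one get to $P$, in terms of the true gap, without knowing the thresholds?*

One cannot simply measure the thresholds first. The same answers may be explained by a small set with low thresholds and by a large set with high thresholds. It is easy to get at most $2g$ errors by choosing an explanation with the smallest gap. To do better, the seeker must in general output a compromise between explanations.

Bounding the distances between all explanations and then looking for a center is an established approach. The first step appears in the reconstruction argument of Dinur and Nissim [9]. Filmus, Moran and Nesterova [12] use it together with Jung's theorem to obtain the optimal error for noisy linear queries in Euclidean space, with a known noise level. Our explanations give rise to pairwise intersecting Hamming balls of different radii. The factor by which pairwise intersecting balls in a normed space must be enlarged to get a common point is Grünbaum's expansion constant [13], and Helly-type results for Hamming balls can be found in [2]. These results concern the full distance, whereas we have to bound the two set differences separately. We have not found our combinatorial theorem (Theorem 2) in this literature.

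**Overview of the paper:** In Section 2 we describe which explanations can coexist, and we derive lower bounds. We also observe that knowing one threshold is as good as knowing both. Section 3 contains the main result: the lower bounds of Section 2 are the only obstacles. This determines all achievable deterministic error bounds, for any prior knowledge about the gap. If the gap is known, the best common bound on both errors is $\lceil 3g/2\rceil$. If nothing is known, it grows like $\varphi g$. In Section 4 we show that randomization lowers the factor to $4/3$, and no further. Up to that point the seeker may test all pools. Section 5 reduces the number of tests to a polynomial in $p$ times $\log n$, for every fixed $u$. We do not claim that these test numbers are optimal.

**Notational remarks:** As in [8], we assume $p\ge u+g$ throughout. A $k$-set has exactly $k$ elements, $\triangle$ denotes the symmetric difference, and $\varphi=(1+\sqrt5)/2$, so that $\varphi=1+1/\varphi$. We suppose $n\ge2$. Error bounds must hold for all $n$, so lower bounds may use any convenient $n$.

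## 2 Rival Hypotheses

A *hypothesis* is a triple $(P,l,u)$ with $0\le l<u$ and $|P|\ge u+g$, where $g=u-l-1$. We often name it by its set and write $l_P,u_P,g_P$ for its parameters, although different hypotheses may have the same set. It *forces* Yes on the pools with at least $u_P$ elements of $P$, and No on those with at most $l_P$. It is *consistent* if no answer received so far contradicts a forced one. Two hypotheses are *compatible* if they do not force opposite answers on any pool. The following lemma extends Propositions 1 and 2 of [8] to unequal thresholds.

**Lemma 1.** *Hypotheses $P$ and $Q$ are compatible if and only if*
$$|P\setminus Q|\le u_P-l_Q-1\quad\text{and}\quad |Q\setminus P|\le u_Q-l_P-1 .$$
*In this case*
$$|P\triangle Q|\le g_P+g_Q. \tag{1}$$
*Given pairwise compatible hypotheses, the adversary can answer all pools so that they all stay consistent.*

*Proof.* Among the pools $S$ with $|S\cap P|\ge u_P$, the minimum of $|S\cap Q|$ is $\max(0,\,u_P-|P\setminus Q|)$. This exceeds $l_Q$ exactly when the first inequality holds. The second is symmetric, and their sum is (1). For the last assertion, the adversary says Yes if and only if some hypothesis in the family forces Yes. □

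Once all pools have been tested, the consistent hypotheses are pairwise compatible, and the true one is among them.

**Proposition 1.** *Without knowing the thresholds, the seeker can find $X$ with $|X\triangle P|\le 2g$. If one threshold is known, the seeker can find $X$ with $|X\setminus P|\le g$ and $|P\setminus X|\le g$.*

*Proof.* Test all pools and output a consistent hypothesis $Q$ of minimum gap. Then $g_Q\le g$, and (1) applies. If one threshold is known, minimize only over the hypotheses that have this threshold. The two bounds in Lemma 1 are then $g$ and $g_Q$, in some order. □

With both thresholds unknown we lose something already for $g=1$. Take a large set $C$ and three further elements. One hypothesis is $(C,0,2)$. Three others consist of $C$ and two of the three elements, with thresholds 1 and 3. All four are compatible. An output with at least two of the three elements may have two false positives, and any other output may have two false negatives.

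To generalize this, suppose the seeker knows only that the gap lies in a set $\Gamma$ of nonnegative integers. Let $x$ and $y$ be integer-valued functions on $\Gamma$. We call $(x,y)$ *achievable* if, for every $n$, some deterministic strategy outputs a set $X$ with
$$|X\setminus P|\le g+x(g)\quad\text{and}\quad |P\setminus X|\le g+y(g),$$
whenever the true gap $g$ lies in $\Gamma$ and however the adversary answers. Thus $x$ and $y$ are the surcharges for not knowing the thresholds.

**Proposition 2.** *If $(x,y)$ is achievable, then $x,y\ge0$, and all $g,h\in\Gamma$ satisfy*
$$\begin{aligned} y(h)<g\ &\Longrightarrow\ x(g)+y(h)\ge h,\\ x(h)<g\ &\Longrightarrow\ y(g)+x(h)\ge h.\end{aligned}\tag{2}$$

*Proof.* Let $V$ be the disjoint union of $C$ and $W$, where $C$ is so large that all triples below are hypotheses. Each family we use is pairwise compatible by Lemma 1. Hence a single output $X$ must satisfy the bounds for all its members.

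First let $W$ be large, and take $(C\cup D,0,g+1)$ for all $g$-subsets $D$ of $W$. Since $|X\cap W|\le 2g+x(g)$, some $D$ is disjoint from $X$. Thus $y(g)\ge0$. Replacing $D$ with $W\setminus D$ gives $x(g)\ge0$ in the same way.

Next let $|W|=g+2h$, and let $D$ range over the $(g+h)$-subsets of $W$. Any two of them satisfy $|D\setminus D'|\le h$. Take
$$(C,\,0,\,g+1)\quad\text{and all}\quad (C\cup D,\ g,\ g+h+1).$$
The first hypothesis has gap $g$, and the others have gap $h$. With $t=|X\cap W|$, the first requires $t\le g+x(g)$, and the worst $D$ requires
$$\min(g+h,\ g+2h-t)\le h+y(h).$$
If $y(h)<g$, it follows that $g+h-y(h)\le t\le g+x(g)$. This is the first line of (2).

For the second line take $(C\cup W,\,h,\,g+h+1)$ and all $(C\cup(W\setminus D),\,0,\,h+1)$. Now $t=|W\setminus X|$ satisfies the same inequalities with $x$ and $y$ exchanged. □

## 3 The Golden Mean

The families just used are very special, having only two set sizes and two gaps. Nevertheless the adversary has nothing better.

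**Theorem 1.** *For any $\Gamma$, a pair $(x,y)$ is achievable if and only if $x,y\ge0$ and (2) holds for all $g,h\in\Gamma$.*

Necessity is Proposition 2. For sufficiency, the seeker tests all pools and applies the next theorem to the consistent hypotheses with gap in $\Gamma$.

**Theorem 2.** *Let $\mathcal F$ be a nonempty finite family of subsets of $V$, repetitions allowed, with numbers $g_P\in\Gamma$ such that (1) holds for all $P,Q\in\mathcal F$. Let $x,y$ be nonnegative integer functions satisfying (2). Then some set $X$ satisfies*
$$|X\setminus P|\le g_P+x(g_P)\quad\text{and}\quad |P\setminus X|\le g_P+y(g_P)\qquad\text{for all }P\in\mathcal F.$$
*Given the family and these bounds, $X$ can be computed in polynomial time.*

We will select two members: $A$, to which elements can safely be added, and $B$, from which elements can safely be deleted. Each has a rival that limits how far we may go. If a rival is far away, then its union with $A$, or its intersection with $B$, leads to a solution. If both rivals are near, there is enough room to meet between $A$ and $B$.

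*Proof.* Restrict $\Gamma$ to the numbers that occur in $\mathcal F$. We may assume that $x$ and $y$ are nondecreasing. Indeed, replace $x(g)$ with $x^*(g)=\min_{g'\ge g}x(g')$, and $y$ likewise with $y^*$. If $y^*(h)<g$, choose $g'\ge g$ and $h'\ge h$ attaining the two minima. Then $y(h')<g'$, and so $x^*(g)+y^*(h)\ge h'\ge h$. The other line of (2) is symmetric.

Write $x_P=x(g_P)$ and $y_P=y(g_P)$, and define
$$P^-=\frac{|P|-g_P}{2},\qquad P^+=\frac{|P|+g_P}{2},\qquad s(P,Q)=\frac{g_P+g_Q-|P\triangle Q|}{2}\ \ge 0 .$$
For all $P,Q,R\in\mathcal F$, not necessarily distinct, counting elements gives
$$|P\setminus Q|=P^+-Q^--s(P,Q),\quad\text{in particular } Q^-\le P^+, \tag{3}$$
and
$$|(Q\cap R)\setminus P|+|P\setminus(Q\cup R)|=\frac{|P\triangle Q|+|P\triangle R|-|Q\triangle R|}{2}\le g_P+s(Q,R). \tag{4}$$

*Choice of $A$ and $B$.* For $Q\in\mathcal F$ let
$$\mathcal H(Q)=\{P\in\mathcal F:\ P^--y_P>Q^-\}.$$
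By (3),
$$|P\setminus Q|\le g_P+y_P\qquad\text{for all }P\notin\mathcal H(Q). \tag{5}$$
Let $Q_0$ be a member of minimum gap $g_0$, and put $x_0=x(g_0)$. Then $x_0\le x_P$ for all $P$.

The theorem is invariant under complementing all sets and exchanging $x$ with $y$. If $\mathcal H(Q_0)$ is empty both before and after this operation, then $X=Q_0$ is a solution by (5). We may therefore assume $\mathcal H(Q_0)\ne\emptyset$.

As long as $\mathcal H(Q_i)\neq\emptyset$, let $Q_{i+1}$ be a member of $\mathcal H(Q_i)$ of minimum gap. The numbers $Q_i^-$ increase strictly. Hence the families $\mathcal H(Q_i)$ shrink, the gaps of the $Q_i$ never decrease, and the process stops at some $Q_r$ with $r\ge1$. Put
$$A=Q_{r-1},\qquad B=Q_r,\qquad \mathcal H=\mathcal H(A).$$
Since $B\in\mathcal H(Q_0)$, we have $y_B<B^--Q_0^-\le Q_0^+-Q_0^-=g_0$. So (2) applies with $g=g_0$ and $h=g_B$. As $B$ has minimum gap in $\mathcal H$, we obtain
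$$g_A\le g_B\le x_0+y_B\le x_0+y_P\qquad\text{for all }P\in\mathcal H. \tag{6}$$

*The two rivals.* Define the integers
$$j=\min_{P\in\mathcal F}\bigl(g_P+x_0-|A\setminus P|\bigr),\qquad k=\min_{P\in\mathcal H}\bigl(g_P+y_P-|P\setminus B|\bigr),$$
and let the minima be attained at $C\in\mathcal F$ and $D\in\mathcal H$, respectively. By (3),
$$j=x_0+C^+-A^++s(A,C),\qquad k=\delta+s(B,D),\quad\text{where }\delta=y_D+B^--D^-. \tag{7}$$
From $C^+\ge B^->A^-+y_B$ and (6) we get $j>x_0+y_B-g_A\ge0$. From $\mathcal H(B)=\emptyset$ we get $\delta\ge0$, and thus $k\ge0$.

Suppose that $X$ arises from $A$ by adding at most $j$ elements. Then $|X\setminus P|\le g_P+x_0$ for all $P$, and (5) gives $|P\setminus X|\le g_P+y_P$ for all $P\notin\mathcal H$. For such an $X$ it therefore remains to bound $|P\setminus X|$ for $P\in\mathcal H$. We use this in Cases 1 and 3.

*Case 1: $s:=s(A,C)\le y_B$.* Form $X$ by adding $\min(j,|C\setminus A|)$ elements of $C\setminus A$ to $A$. By (3), (7) and (6),
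$$|C\setminus A|-j=g_A-x_0-2s\le y_B-s .$$
Since $y_B-s\ge0$, the set $X$ misses at most $y_B-s$ elements of $A\cup C$. For $P\in\mathcal H$, (4) now yields
$$|P\setminus X|\le (g_P+s)+(y_B-s)\le g_P+y_P .$$

*Case 2: $s:=s(B,D)\le x_0$.* Let $m$ be the minimum of the integers $g_P+y_P-|P\setminus B|$ over all $P\in\mathcal F$. For $P\in\mathcal H$ this expression is at least $k\ge\delta$. For $P\notin\mathcal H$ it is, by (3), at least
$$B^--(P^--y_P)\ \ge\ B^--A^-\ >\ B^--(D^--y_D)=\delta .$$
Hence $m\ge\delta\ge0$. Form $X$ by deleting $\min(m,|B\setminus D|)$ elements of $B\setminus D$ from $B$. All bounds on $|P\setminus X|$ hold by the definition of $m$. Furthermore, by (3) and (6),
$$|B\setminus D|-m\le B^+-D^--s-\delta=g_B-y_D-s\le x_0-s .$$
Since $x_0-s\ge0$, the set $X$ has at most $x_0-s$ elements outside $B\cap D$. By (4), $|X\setminus P|\le g_P+x_0$ for all $P$.

*Case 3: $s(A,C)>y_B$ and $s(B,D)>x_0$.* By (7) and (6),
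$$j>g_A+C^+-A^+=C^+-A^-,\qquad k>g_B+B^--D^-=B^+-D^-.$$
As $D^-\le C^+$, it follows that $j+k>B^+-A^-\ge|B\setminus A|$. Form $X$ by adding $\min(j,|B\setminus A|)$ elements of $B\setminus A$ to $A$. Then $|B\setminus X|\le k$, so every $P\in\mathcal H$ satisfies
$$|P\setminus X|\le|P\setminus B|+k\le g_P+y_P.$$

The three cases cover all possibilities, and every step takes polynomial time. □

We now read off the consequences, beginning with $\Gamma=\{g\}$. Here (2) says just $x(g)+y(g)\ge g$.

**Corollary 1.** *A deterministic seeker who knows only the gap $g$ can guarantee at most $a$ false positives and at most $b$ false negatives, for integers $a$ and $b$, if and only if $a\ge g$, $b\ge g$ and $a+b\ge3g$. The best common bound is $\lceil3g/2\rceil$.* □

For the rest of this section $\Gamma$ contains all nonnegative integers. Define
$$f(g)=\lfloor\varphi(g-1)\rfloor+2 .$$
The values for $g=0,1,2,\dots$ are $0,2,3,5,6,8,10,11,\dots$, and $3g/2\le f(g)\le 2g$.

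**Corollary 2.** *A deterministic seeker who knows nothing about the thresholds can guarantee at most $f(g)$ false positives and at most $f(g)$ false negatives. No other integer function $f'\le f$ has this property.*

*Proof.* The surcharge is $x(g)=f(g)-g=\lfloor(g-1)/\varphi\rfloor+1$. It is nonnegative and larger than $(g-1)/\varphi$. Put $y=x$ and $z=x(h)$. If $z<g$, then $x(g)>z/\varphi$, and so
$$x(g)+z>\varphi z>h-1 .$$
The left side is an integer, so (2) holds.

Now let $(x',x')$ be achievable with $x'\le x$. Then $x'(0)=0$, and (2) with $g=h=1$ gives $x'(1)=1$. Suppose that $z=x'(h)<x(h)$ for some $h\ge2$. Since $\varphi$ is irrational, $\varphi z<h-1$. For $g=z+1$ we get $x'(g)+z\le\lfloor\varphi z\rfloor+1\le h-1$, contrary to (2). □

One may also favor one kind of error over the other.

**Corollary 3.** *Let $\alpha,\beta\ge1$. A deterministic seeker who knows nothing about the thresholds can guarantee at most $\alpha g+O(1)$ false positives and $\beta g+O(1)$ false negatives if and only if*
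$$\alpha(\beta-1)\ge1\quad\text{and}\quad\beta(\alpha-1)\ge1 .$$
*For $\alpha=\beta$ this means $\alpha\ge\varphi$.*

*Proof.* Condition (2) with $g=y(h)+1$ gives
$$h\le y(h)+x(y(h)+1)\le\alpha(\beta-1)h+O(1).$$
Hence $\alpha(\beta-1)\ge1$. Conversely, take $x(g)=\lceil(\alpha-1)g\rceil$ and $y(g)=\lceil(\beta-1)g\rceil$. If $y(h)<g$, then $x(g)+y(h)\ge\alpha y(h)\ge\alpha(\beta-1)h\ge h$. The second inequality corresponds in the same way to the second line of (2). □

Note the contrast with Corollary 1. With a known gap, the seeker may keep the original bound $g$ on false positives and accept $2g$ false negatives. With an unknown gap, $x\equiv0$ would require $y(1)\ge h$ for every $h$. So insisting on at most $g$ false positives makes the number of false negatives unbounded, already for true gap 1.

## 4 Coins Help

Now let the seeker randomize. The true hypothesis is fixed in advance, and we consider the expected number of errors of each kind. We round a fractional center, as is customary for the closest string problem (see e.g. [14]). The averaging below resembles the proof of the Plotkin bound, and Hadamard configurations are known to be extremal for the Jung constant of $\ell_1^n$ [10].

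**Theorem 3.** *A randomized seeker who knows nothing about the thresholds can achieve*
$$\mathbb E|X\setminus P|\le \tfrac43g\quad\text{and}\quad\mathbb E|P\setminus X|\le\tfrac43g.$$
*If $g$ is a power of two, no randomized seeker can guarantee that both expectations are below $\frac43g-\frac2{15}$, even knowing $g$.*

*Proof.* Test all pools. The consistent hypotheses form a family $\mathcal F$ satisfying (1), and we use no other property of $\mathcal F$. It suffices to find $z\in[0,1]^V$ with
$$\sum_{v\notin P}z_v\le\tfrac43g_P\quad\text{and}\quad\sum_{v\in P}(1-z_v)\le\tfrac43g_P\qquad\text{for all }P\in\mathcal F, \tag{8}$$
and then to put each $v$ into $X$ independently with probability $z_v$.

By the minimax theorem, (8) is solvable in $[0,1]^V$ if every convex combination of its constraints is. By complementing all sets we may assume that the constraints of the second kind carry at least half of the weight. If they carry all of it, take $z\equiv1$. Otherwise, after scaling, the combination reads
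$$\sum_v\bigl(r_vz_v+\kappa q_v(1-z_v)\bigr)\le\tfrac43\bigl(\mathbb E g_A+\kappa\,\mathbb E g_B\bigr).$$
Here $\kappa\ge1$, $A$ and $B$ are independent random members of $\mathcal F$, $r_v=\Pr[v\notin A]$, and $q_v=\Pr[v\in B]$. The minimum of the left side is $\sum_v\min(r_v,\kappa q_v)$.

Let $B'$ be an independent copy of $B$, and put $F(q,r)=qr+(1-q)(1-r)$. By (1),
$$\mathbb E g_A+\kappa\,\mathbb E g_B\ \ge\ \mathbb E|A\triangle B|+\frac{\kappa-1}{2}\,\mathbb E|B\triangle B'|\ =\ \sum_v\bigl(F(q_v,r_v)+(\kappa-1)q_v(1-q_v)\bigr).$$
It remains to show, for $q,r\in[0,1]$, that
$$F(q,r)+(\kappa-1)q(1-q)\ge\tfrac34\min(r,\kappa q). \tag{9}$$
First let $q\le r$. Then
$$F(q,r)+(r-q)(1-q)=qr+(1-q)^2\ge r(1-q+q^2)\ge\tfrac34r .$$
We also have $F(q,r)\ge\frac34q$, since this inequality is linear in $r$ and holds at $r=q$ (by the last display) and at $r=1$. Interpolating, we get $F(q,r)+(w-q)(1-q)\ge\frac34w$ for all $w\in[q,r]$. Taking $w=\min(r,\kappa q)$ gives (9), because $w-q\le(\kappa-1)q$. If $r<q$, the symmetry of $F$ yields $F(q,r)\ge\frac34r$, and (9) follows again.

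For the lower bound let $4g=2^m$, and let $W$ be the set of nonzero vectors in $\mathbb F_2^m$. For $w\in W$ put $D_w=\{v\in W:\langle v,w\rangle=1\}$. These $4g-1$ sets have size $2g$, distinct ones satisfy $|D_w\setminus D_{w'}|=g$, and each element of $W$ lies in $2g$ of them. With a large set $C$ disjoint from $W$, the hypotheses $(C,0,g+1)$ and $(C\cup D_w,\,g,\,2g+1)$ all have gap $g$ and are pairwise compatible. Let the adversary answer as in Lemma 1.

Suppose that both expected errors are at most $c$ under each of these hypotheses. The first gives $\mathbb E|X\cap W|\le c$. Averaging the false negatives over the others gives $c\ge2g-2gc/(4g-1)$. Thus
$$c\ge\frac{2g(4g-1)}{6g-1}\ge\frac43g-\frac2{15}. \qquad\square$$

Each error count of this strategy is a sum of independent indicators. By Chebyshev's inequality, both are at most $\frac43g+O(\sqrt g)$ with probability $0.99$.

## 5 Logarithmically Many Tests

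The preceding sections do not really need all $2^n$ answers. Any pairwise compatible list that contains the true hypothesis will do.

For $1\le k\le d$, call a family of pools *$(k,d)$-separating* if, for all disjoint $K,L\subseteq V$ with $|K|\le k$ and $|L|\le d$, some pool contains $K$ and avoids $L$. Such families are the standard tool for known thresholds [1,3,5]. A random pool of density $1/(d+1)$ serves a given pair with probability at least $(d+1)^{-k}/3$, and there are at most $(n+1)^{2d}$ pairs. Hence $O((d+1)^{k+1}\log n)$ pools suffice.

**Lemma 2.** *After a $(k,d)$-separating family has been tested, the consistent hypotheses with upper threshold at most $k$ and size at most $d$ are pairwise compatible.*

*Proof.* Suppose that $P$ forces Yes and $Q$ forces No on $S$. Some tested pool contains a $u_P$-subset of $S\cap P$ and avoids $Q\setminus S$. The two hypotheses force opposite answers on this pool too, so they are not both consistent. □

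Crude estimates of the parameters therefore cost tests, but no accuracy.

**Proposition 3.** *Suppose that bounds $k\ge u$ and $d\ge p$ are known, with $k\le d$. Then the error bounds of Theorems 1 and 3 can be attained by $O((d+1)^{k+1}\log n)$ nonadaptive tests. For fixed $k$, the output can be computed from the pools and answers in polynomial time.*

*Proof.* The first assertion follows from Lemma 2. For the second we use Theorem 2 of [8]: given the thresholds and legal answers for all $u$-sets, a set with at most $g$ errors of each kind can be found in time polynomial in $n$, for fixed $u$.

Following Chen and Fu [5], assign Yes to a $u$-set if all tested pools containing it said Yes, and No otherwise. These answers are legal. Indeed, every $u$-subset of $P$ gets Yes, while a $u$-set $K$ with at most $l$ positives lies in a tested pool that avoids $P\setminus K$ and hence said No.

Run this procedure for all candidate thresholds $l'<u'\le k$, aborting runs that exceed the time bound. List the consistent hypotheses as in Lemma 2 whose sets are within Hamming distance $2k$ of one of the outputs, keeping only those with gap in $\Gamma$ in the case of Theorem 1. The list has polynomial length and contains the true hypothesis. Finally apply Theorem 2, or solve the linear program (8). □

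Without such bounds one would like to guess $k$ and $d$. The catch is that a guess cannot in general be verified. For instance, $(V,0,\lceil n/2\rceil)$ may stay consistent for a long time although $p$ is small. We get around this by certifying that every hypothesis we overlook has a gap so large that our output is good enough for it anyway.

**Theorem 4.** *Without any prior bounds on $l$, $u$ or $p$, the deterministic error bound $f(g)$ and the randomized error bound $\frac43g$ can each be attained by $(2p)^{O(u)}\log n$ adaptive tests.*

*Proof.* We describe an attempt with parameters $1\le k\le d$, where $d\ge2$. We show that it never gives up if the parameters are *adequate*, meaning $k\ge u$ and $d\ge p$. We also show that any output it produces is correct, whether or not they are adequate.

*(i) Excluding many false positives.* Test a $(k,d)$-separating family. Among the consistent hypotheses as in Lemma 2, choose $Q$ with the largest lower threshold. Test all subsets of $Q$ of size $\min(|Q|,2k)$. Give up if there is no such $Q$, or if one of these subsets says No. If we continue, every consistent hypothesis $P$ satisfies
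$$l_P<2k\quad\text{and}\quad|Q\setminus P|<2k. \tag{10}$$

For adequate parameters, $Q$ is compatible with the true $P$, and $l_Q\ge l$. Lemma 1 gives $|P\setminus Q|\le g<k$ and $|Q\setminus P|<k$. Hence $Q$ contains at least $p-g\ge u$ positives, and each of its $2k$-subsets contains more than $k\ge u$. So we do not give up.

*(ii) Excluding many false negatives.* Fix a family of 5-colorings of $V$ such that every 5-coloring of at most $5k$ elements extends to one of them. By random choice, $2^{O(k)}\log n$ colorings suffice. To *examine* a set $R$ means to test $V\setminus(R\cup Z)$ for each color class $Z$ of each coloring. We call $R$ *confirmed* if all five pools of some coloring say No. Every element outside $R$ lies in four of these five pools. So for a confirmed $R$, every consistent hypothesis $P$ satisfies $4|P\setminus R|\le5(u_P-1)$.

If $R$ is not confirmed, we use the hitting set step from the proof of the sunflower lemma [11]. Call a set $E\subseteq V\setminus R$ *plausible* if $|E|\le k$ and all pools of this examination that avoid $E$ said No. The empty set is not plausible. Nor are there five pairwise disjoint plausible sets, since a coloring that gives the $i$th set color $i$ would confirm $R$. Let $T$ be the union of a maximal collection of pairwise disjoint plausible sets. Then $|T|\le4k$, and $T$ meets every plausible set.

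Start with $R=Q$. Whenever $R$ is not confirmed, recursively examine $R\cup\{v\}$ for all $v\in T$, down to depth $k$. Stop at the first confirmed set, and give up if there is none. At most $(4k+1)^k$ sets are examined.

For adequate parameters, the true $P$ has $|P\setminus R|<k$ at every node. Thus $P\setminus R$ is plausible at every unconfirmed node, and $T$ contains a new positive. Any superset of $P$ is confirmed when examined, so we do not give up.

Let $R$ be the confirmed set. By (10), every consistent hypothesis $P$ satisfies
$$u_P\le g_P+2k,\qquad |R\setminus P|\le3k,\qquad |P\setminus R|\le\tfrac54(g_P+2k). \tag{11}$$

*(iii) Choosing the output.* Test a $(92k,\,d+116k)$-separating family, and let $\mathcal F$ consist of all consistent hypotheses with gap at most $90k$. By (11) and $|R|\le d+k$, they have upper threshold at most $92k$ and size at most $d+116k$. By Lemma 2 they are pairwise compatible. Give up unless some $P_0\in\mathcal F$ has gap at most $k$. For adequate parameters the true hypothesis is such a member. Output the set $X$ from Theorem 2, with the bound $f$ on both sides.

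If the true gap $g$ is at most $90k$, then $P\in\mathcal F$ and the output is correct. Let $g>90k$. The set $X$ has at most $f(k)\le2k$ errors of each kind with respect to $P_0$. Applying (11) to $P_0$ and to $P$, we get
$$|X\setminus P|\le|X\setminus P_0|+|P_0\setminus R|+|R\setminus P|\le9k,$$
$$|P\setminus X|\le|P\setminus R|+|R\setminus P_0|+|P_0\setminus X|\le\tfrac54g+\tfrac{15}2k .$$
Both bounds are at most $\frac43g\le f(g)$. In the randomized version we choose $X$ by (8), and the same estimates hold in expectation.

*Number of tests.* An attempt uses $d^{O(k)}\log n$ tests. Let $d$ range over $2,4,8,\dots$ and $k$ over $1,\dots,d$, and make the attempts in nondecreasing order of $d^k$. The pair with $k=u$ and $p\le d\le2p$ is adequate. Hence all attempts that are made have $d^k\le N:=(2p)^u$. There are at most $(\log_2N)^2$ of them, and each uses $N^{O(1)}\log n$ tests. □

We have not tried to optimize the exponent in Theorem 4, and the theorem makes no claim about computation time. For known constant thresholds, $O(d^{g+2}\log d\,\log(n/d))$ nonadaptive tests suffice [6], so the exponent depends on the gap alone. It would be interesting to know the best exponent at which the golden ratio can still be reached.
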